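# Piecewise Constant Prediction with Contexts

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study minimax data compression relative to a finite-state model when the table of conditional probabilities may be revised only once every $T$ symbols. For the memoryless binary model, this restriction is known to multiply the main term of the redundancy by $T$. For Markov models of large order $k$, we show that the factor is asymptotically $\lceil T/k\rceil$ whenever $T/k$ tends to a non-integer limit or to infinity. For a fixed model, the factor is $1$ exactly when the state graph has no cycle shorter than $T$, and its growth rate in $T$ is given by an optimization over orderings of the cycles.**

## I. Introduction

Suppose that a sequence of length $n$ is compressed with a context model. Each symbol is emitted in a *state* determined by the preceding symbols; in a Markov model of order $k$, the state consists of the last $k$ of them. The compressor keeps a *table* with one distribution per state, and pays minus the logarithm of the entry selected by the current state and symbol. Its *redundancy* is its excess loss over the best fixed table in hindsight. If the table can be revised after every symbol, the minimax redundancy is $(d/2)\log n+O(1)$, where $d$ is the number of free parameters. The main term is achieved by running the Krichevskii-Trofimov (KT) estimator in each state [2]–[4].

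Now suppose that the table can be revised only once every $T$ symbols. Motivated by the energy cost of adaptation, Ordentlich, Weinberger, and Wu [1] introduced this *piecewise constant* restriction for the memoryless binary model, and proved that the minimax redundancy becomes $(T/2)\log n+O(1)$. Practical compressors use contexts, so that the state keeps changing while the table is frozen. Is the penalty still a factor of $T$? The lower bound of [1] repeats one symbol throughout a block, thereby using the same outdated entry $T$ times. With contexts, an entry can be reused only after the sequence has returned to its state, and the return trip uses other entries. The answer thus depends on the cycles of the state graph.

Apart from [1], the closest work concerns plug-in codes for misspecified i.i.d. data. There, Grünwald and de Rooij [5] and Grünwald and Kotłowski [6] showed that the coefficient of $\frac12\log n$ is governed by a ratio of variances. Our general lower bound has this form, and the main task is to find how large the graph allows the ratio to be. Finite-state predictors also appear in the delayed setting of [7], where the state itself is computed from delayed data. Batch prediction of Markov sources [8] concerns average regret on a fresh sequence, with no freezing constraint.

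In Section II we prove general upper and lower bounds, and deduce that freezing leaves the main term unchanged if and only if the state graph has no cycle shorter than $T$.

In Section III we fix the model and let $T$ grow. The coefficient of $\frac12\log n$ turns out to be asymptotic to $\kappa T$, for an explicit graph invariant $\kappa\le d$. For first-order chains on $q$ symbols, for instance, $\kappa=q^2/2$, whereas $d=q(q-1)$.

In Section IV we turn to Markov models of large order $k$, for which the penalty is the staircase $\lceil T/k\rceil$. Blocks of length $0.99k$ are asymptotically free, while blocks of length $1.01k$ and $1.99k$ both double the redundancy. In all these results $n$ tends to infinity first. We do not determine the coefficient for every fixed model and block length, nor the behavior at the jumps of the staircase.

Formally, a model is a strongly connected, aperiodic directed graph with state set $\mathcal S$ and edge set $\mathcal E$, with loops and parallel edges allowed. The $q_s$ edges leaving $s$ represent the symbols available in that state, and a sequence is a walk from a fixed initial state. We assume $d=|\mathcal E|-|\mathcal S|\ge1$. Cycles are directed and simple, and $g_s$ is the length of a shortest cycle through $s$. The tail of an edge $e$ is $s(e)$. For $v\in\mathbb R^{\mathcal E}$ we write $v_s=\sum_{e:s(e)=s}v_e$. A table is a vector $\theta\ge0$ with $\theta_s=1$ for all $s$. With natural logarithms, let
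$$L(v,\theta)=\sum_e v_e\log\frac1{\theta_e},\qquad H(v)=\min_\theta L(v,\theta).$$
The minimum is attained at $\theta_e=v_e/v_{s(e)}$.

A *block* is a walk of length $T$, and $z$ denotes its vector of edge counts. Thus $z_s$ counts the *visits* to $s$, meaning the steps that leave $s$. A sequence of length $n=mT$ has block counts $z_1,\dots,z_m$, and a strategy chooses a table $\theta_i$ as a function of the first $i-1$ blocks. The minimax redundancy is
$$R_T(n)=\inf_{\text{strategies}}\ \max_{\text{sequences}}\Big[\sum_{i=1}^mL(z_i,\theta_i)-H\Big(\sum_{i=1}^m z_i\Big)\Big].$$
We denote by $c_T^-$ and $c_T^+$ the lower and upper limits of $2R_T(n)/\log n$ as $m\to\infty$. The penalty for freezing is $c_T^\pm/d$.

## II. Piecewise constant compression: General bounds

For a table $\theta$, let $\xi^\theta_e=z_e-\theta_ez_{s(e)}$. A law on blocks is *$\theta$-balanced* if $\mathbb E\xi^\theta=0$, in which case $\theta$ minimizes the expected loss on the block. A *kernel* $K$ assigns to each state $u$ a law $K_u$ on the blocks starting at $u$. It is $\theta$-balanced if every $K_u$ is. Balance is required for each $u$ separately because the compressor knows $u$ when it selects its table.

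Let $p$ be a table with positive entries, and $K$ a $p$-balanced kernel. Draw the starting state from a stationary distribution of the chain that $K$ induces on block boundaries. Then $f=\mathbb Ez$ is a circulation (inflow equals outflow at each state) with $f_e=p_ef_{s(e)}$. Hence $f$ is $T$ times the stationary edge distribution of $p$, and is positive. Define
$$V=\sum_e\frac{\mathbb E(\xi_e^p)^2}{f_e}.\tag{1}$$

For $\beta\in(0,\infty)^{\mathcal E}$, the *frozen add-$\beta$ estimator* is the horizon-independent strategy
$$\theta_{i,e}=\frac{M_{i-1,e}}{M_{i-1,s(e)}},\qquad M_i=\beta+z_1+\dots+z_i.$$

**Theorem 1.** *(a) Let $\tau_s=\lceil T/g_s\rceil$. The frozen add-$\beta$ estimator with $\beta_e=\tau_{s(e)}/2$ has redundancy at most*
$$\frac12\sum_s(q_s-1)\tau_s\log n+O(1).$$
*(b) For every $p$, $K$, and stationary distribution as above, $c_T^-\ge V$.*

**Corollary 1.** *If every cycle has length at least $T$, then $c_T^-=c_T^+=d$. Otherwise, $c_T^->d$.*

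Here $O(1)$ may depend on the model, $T$, and $\beta$, but not on $n$ or the sequence. For one state with two loops, part (a) reduces to the add-$T/2$ bound of [1].

We need two lemmas. The first is a standard telescoping computation (cf. [9]). For $v>0$, define the convex quadratic form
$$\chi(z;v)=\sum_e\frac{z_e^2}{v_e}-\sum_s\frac{z_s^2}{v_s}=\sum_e\frac{(z_e-z_{s(e)}v_e/v_{s(e)})^2}{v_e}.$$
Notice that $V=\mathbb E\chi(z;f)$.

**Lemma 1.** *On every sequence, the redundancy of the frozen add-$\beta$ estimator equals*
$$\frac12\sum_{i=1}^m\chi(z_i;M_{i-1})+\sum_e\beta_e\log\frac{M_{m,s(e)}}{M_{m,e}}+O(1).\tag{2}$$

*Proof:* The counts grow by at most $T$ per block, so for every edge or state $x$,
$$\sum_i\frac{z_{i,x}}{M_{i-1,x}}=\log M_{m,x}+O(1),\qquad\sum_i\frac{z_{i,x}}{M_{i-1,x}^2}=O(1).\tag{3}$$
Since $L(M_{i-1},\theta_i)=H(M_{i-1})$, we have $L(z_i,\theta_i)=H(M_i)-H(M_{i-1})+\Delta_i$, where
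$$\Delta_i=\sum_eM_{i,e}\log\frac{M_{i,e}}{M_{i-1,e}}-\sum_sM_{i,s}\log\frac{M_{i,s}}{M_{i-1,s}}.$$
Apply $(a+z)\log(1+z/a)=z+z^2/(2a)+O(z^3/a^2)$ to each term. The linear terms cancel, and the errors are summable by (3). Thus $\sum_i\Delta_i$ is the first term of (2), up to $O(1)$.

With $N=M_m-\beta$, we have $H(M_m)=L(\beta,\theta_{m+1})+L(N,\theta_{m+1})$. The first summand is the second term of (2). For the other,
$$0\le L(N,\theta_{m+1})-H(N)\le\sum_{s:N_s>0}N_s\log(1+\beta_s/N_s)\le\sum_s\beta_s.\qquad\square$$

Let $P^\theta$ be the *Markov kernel*, which draws each step according to $\theta$. Under $P_u^\theta$, the vector $\xi^\theta$ is a sum of martingale differences. Hence $P^\theta$ is $\theta$-balanced and, with $\mu=\mathbb E_{P_u^\theta}z$,
$$\mathbb E_{P^\theta_u}[\xi^\theta_e\xi^\theta_{e'}]=\begin{cases}\mu_e(1\{e=e'\}-\theta_{e'}),&s(e)=s(e'),\\0,&\text{otherwise.}\end{cases}\tag{4}$$
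In particular, $P^p$ gives $V=d$. The second lemma uses $P^\theta$ to repair a small imbalance.

**Lemma 2.** *Let $Q$ be a law on the blocks starting at $u$, and let $D=\mathbb E_Q\xi^\theta$. If $|D_e|\le\eta\mu_e$ for all $e$, then there is a function $h$ on blocks, with $0\le h\le4T\eta$, such that*
$$\frac{Q+hP_u^\theta}{1+2T\eta}$$
*is a $\theta$-balanced law.*

*Proof:* Let $a_e=D_e/\mu_e$, with $a_e=0$ if $\mu_e=0$, and set $h=2T\eta-\sum_ea_e\xi^\theta_e$. The bounds on $h$ follow from $\sum_e|\xi^\theta_e|\le2T$, and $h$ has mean $2T\eta$ under $P_u^\theta$. Edges with a common tail satisfy $\mu_e\theta_{e'}=\theta_e\mu_{e'}$, and $D_s=0$ for every $s$. Therefore, by (4),
$$\mathbb E_{P_u^\theta}[h\xi_e^\theta]=-D_e+\theta_eD_{s(e)}=-D_e.\qquad\square$$

*Proof of Theorem 1:* (a) Visits to $s$ are at least $g_s$ steps apart, so $z_s\le\tau_s$. The restriction of $z$ to the edges leaving $s$ is therefore a convex combination of $0$ and the vectors $\tau_s1_e$, the latter with weights $z_e/\tau_s$. By convexity, the contribution of $s$ and its edges to $\chi(z;M)$ is at most
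$$\tau_s\Big(\sum_{e:s(e)=s}\frac{z_e}{M_e}-\frac{z_s}{M_s}\Big).$$
Substitute this into (2) and use (3). The terms $\log M_{m,e}$ cancel, leaving $\frac12\tau_s(q_s-1)\log M_{m,s}+O(1)$ for each $s$.

(b) We may assume that $K$ gives positive probability to every block. Indeed, mixing the stationary block law with a small multiple of the one for $P^p$ preserves stationarity and balance, and changes $V$ arbitrarily little. By aperiodicity, the boundary chain is then irreducible, so the stationary block law $\nu$ is unique.

For $\theta$ near $p$, we have $\mathbb E_{K_u}\xi^\theta_e=(p_e-\theta_e)\mathbb E_{K_u}z_{s(e)}$. Moreover, $\mu_e$ is bounded away from zero whenever some block from $u$ visits $s(e)$. Lemma 2 thus gives $\theta$-balanced kernels $K^\theta=K+O(\|\theta-p\|)$.

Fix a small $\rho>0$ and a large $A$. Let $\theta_i$ be the frozen add-$\beta$ estimator with $\beta=Af$, so that $\theta_1=p$. In the manner of a Pólya urn, draw block $i$ from $K^{\theta_i}$ if $\|\theta_i-p\|\le\rho$, and from $P^{\theta_i}$ otherwise. Given the past, each block is $\theta_i$-balanced, so no strategy has smaller expected loss than this estimator. By Lemma 1,
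$$2R_T(n)\ge\mathbb E\sum_{i=1}^m\chi(z_i;M_{i-1})-O(1).\tag{5}$$

With $s=s(e)$, we have
$$\theta_{i+1,e}-\theta_{i,e}=\frac{z_{i,e}-\theta_{i,e}z_{i,s}}{M_{i,s}}.$$
Replacing the denominator by $M_{i-1,s}$ yields martingale differences. The sum of their squares and the total replacement error are both at most $T\sum_iz_{i,s}/M_{i-1,s}^2=O(1/A)$. By Doob's inequality, the event $\Omega$ that $\|\theta_i-p\|\le\rho$ for all $i$ has probability tending to $1$ as $A\to\infty$.

Every limit point of the empirical law of the blocks has equal initial and final state marginals. By the martingale strong law, almost surely on $\Omega$ its conditional laws given the starting state are within $O(\rho)$ of $K$. Given $\epsilon>0$, compactness and the uniqueness of $\nu$ show that all these limit points are within $\epsilon$ of $\nu$ if $\rho$ is small. Eventually, then, $M_i/i$ is within $O(\epsilon)$ of $f$, and the running average of $\chi(z_i;f)$ is within $O(\epsilon)$ of $V$. Summation by parts gives, almost surely on $\Omega$,
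$$\liminf_m\frac1{\log m}\sum_{i\le m}\chi(z_i;M_{i-1})\ge V-O(\epsilon).$$
Since $\chi\ge0$, Fatou's lemma and (5) give $c_T^-\ge\Pr(\Omega)(V-O(\epsilon))$. Let $A\to\infty$, and then $\epsilon\to0$. $\square$

*Proof of Corollary 1:* The Markov kernel gives $c_T^-\ge d$. If all $g_s\ge T$, part (a) gives $c_T^+\le d$.

Otherwise, take a cycle shorter than $T$. Since $d\ge1$ and the graph is strongly connected, this cycle has an edge $e$ whose tail $s$ satisfies $q_s\ge2$. Set $p_e=\epsilon$, divide $1-\epsilon$ equally among the other edges leaving $s$, and let $p$ be uniform elsewhere.

Define a law $Q$ on the blocks from $s$ as follows. With probability $a$, take $e$ at every visit to $s$. Otherwise, choose uniformly among the other edges at every visit to $s$. At all other states, follow $p$. Let $A_1,A_2$ be the first two moments of $z_s$ in the first case, and $B$ its mean in the second. They do not depend on $\epsilon$, and $A_2>A_1$ because of the short cycle. The choice $a(1-\epsilon)A_1=(1-a)\epsilon B$ makes $Q$ balanced, and for small $\epsilon$,
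$$\mathbb E_Q(\xi^p_e)^2\ge a(1-\epsilon)^2A_2>(1-\epsilon)\mathbb E_Qz_e.$$
Let $K_s=(Q+P_s^p)/2$, and $K_u=P_u^p$ for $u\ne s$. The state $s$ has positive stationary probability, so (4) yields $\mathbb E(\xi_e^p)^2>(1-\epsilon)f_e$.

By the martingale computation behind (4), each state $s'\ne s$ contributes $q_{s'}-1$ to $V$. At $s$, put $\zeta_{e'}=z_{e'}-(z_s-z_e)/(q_s-1)$. Summing over the edges leaving $s$,
$$\sum_{e'}\frac{(\xi^p_{e'})^2}{p_{e'}}=\frac{(\xi_e^p)^2}{\epsilon(1-\epsilon)}+\sum_{e'\ne e}\frac{\zeta_{e'}^2}{p_{e'}}.$$
Choices among the edges $e'\neq e$ are always uniform, so the last sum has mean $(q_s-2)f_s$. Hence
$$V=d-1+\frac{\mathbb E(\xi_e^p)^2}{(1-\epsilon)f_e}>d.\qquad\square$$

## III. Piecewise constant compression: Long blocks

Consider a list of cycles $C_1,C_2,\dots$ of lengths $\ell_1,\ell_2,\dots$. Call an edge or state of $C_j$ *new* if it belongs to no earlier cycle in the list. The *score* of the list is
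$$\sum_j\frac{\#\{\text{new edges of }C_j\}-\#\{\text{new states of }C_j\}}{\ell_j}.$$
Let $\kappa$ be the maximum score. Every term is nonnegative and repeated cycles contribute nothing, so $\kappa$ is attained by an ordering of all the cycles.

**Theorem 2.** *For every model,*
$$\lim_{T\to\infty}\frac{c_T^-}{T}=\lim_{T\to\infty}\frac{c_T^+}{T}=\kappa.$$
*Moreover, for every $T$, the frozen KT estimator ($\beta_e=1/2$) has redundancy at most*
$$\tfrac12\big(\kappa(T+|\mathcal S|)+3|\mathcal E|+2|\mathcal S|\big)\log n+O(1).$$

To evaluate $\kappa$, notice that the first edge to appear out of each state earns nothing. Every other edge earns the reciprocal length of the first cycle containing it. Thus $\kappa\le d$, with equality only when the graph is a single cycle with loops attached. Only these models suffer the full factor $T$ for long blocks.

For first-order chains on $q$ symbols, each state earns at most $1+(q-2)/2$. Equality is obtained by listing a Hamiltonian cycle, and then the loops and the cycles of length two. Hence $\kappa=q^2/2$, and the penalty for large alphabets is about $T/2$. For binary chains of order two, where $d=4$, the same reasoning gives $\kappa=1+1+\frac12+\frac12=3$.

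The difficulty in the upper bound is that a sequence may favor different cycles at different times. The next lemma handles this by random thinning.

**Lemma 3.** *Let $C_1,\dots,C_N$ be cycles, with repetitions allowed. Let $a_{j,x}$ be the number of cycles among the first $j$ that contain the edge or state $x$. Then*
$$\sum_{j=1}^N\frac1{\ell_j}\Big(\sum_{e\in C_j}\frac1{a_{j,e}}-\sum_{s\in C_j}\frac1{a_{j,s}}\Big)\le\kappa\sum_{j=1}^N\frac1j.$$

*Proof:* Keep each entry of the list independently with probability $t$. For $x\in C_j$, the probability that $C_j$ is kept and that $x$ is new in it is $t(1-t)^{a_{j,x}-1}$. The kept list has score at most $\kappa$, and score zero if it is empty. Taking expectations,
$$\sum_j\frac t{\ell_j}\Big(\sum_{e\in C_j}(1-t)^{a_{j,e}-1}-\sum_{s\in C_j}(1-t)^{a_{j,s}-1}\Big)\le\kappa\big(1-(1-t)^N\big).$$
Divide by $t$ and integrate over $(0,1)$. $\square$

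*Proof of Theorem 2:* For the upper bound, read the walk and erase each cycle as soon as it closes. This produces a list $C_1,\dots,C_N$ with $N\le n$, and the unerased part is always a simple path. Let $y_i$ be the sum of the edge indicators $1_{C_j}$ of the cycles erased during block $i$. These cycles have total length at most $T'=T+|\mathcal S|$, and $|y_{i,x}-z_{i,x}|\le1$ for every edge or state $x$.

If $C_j$ is erased in block $i(j)$, then $M_{i(j)-1,x}-a_{j,x}=O(1)$. As $C_j$ runs through the cycles containing $x$, the number $a_{j,x}$ runs through $1,2,\dots$. Therefore
$$\sum_{j:x\in C_j}\Big|\frac1{M_{i(j)-1,x}}-\frac1{a_{j,x}}\Big|=O(1).\tag{6}$$
Since $|z_{i,x}^2-y_{i,x}^2|\le z_{i,x}+y_{i,x}$, equations (3) and (6) imply
$$\sum_i\chi(z_i;M_{i-1})\le\sum_i\chi(y_i;M_{i-1})+2(|\mathcal E|+|\mathcal S|)\log n+O(1).$$
Now $y_i$ is a convex combination of $0$ and the vectors $(T'/\ell_j)1_{C_j}$ with $i(j)=i$, the latter with weights $\ell_j/T'$. Hence
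$$\chi(y_i;M_{i-1})\le T'\sum_{j:i(j)=i}\frac1{\ell_j}\Big(\sum_{e\in C_j}\frac1{M_{i-1,e}}-\sum_{s\in C_j}\frac1{M_{i-1,s}}\Big).$$
By (6) and Lemma 3, the sum over $i$ is at most $\kappa T'\log n+O(1)$. The second term of (2) is at most $\frac12|\mathcal E|\log n+O(1)$, which proves the stated bound.

For the lower bound, order all the cycles so as to attain $\kappa$. Fix $\epsilon>0$, and take weights $\omega_j$ proportional to $\epsilon^j$, normalized so that the numbers $\lambda_j=\omega_j\ell_j$ sum to one. Let $v=\sum_j\omega_j1_{C_j}$ and $p_e=v_e/v_{s(e)}$. In the rest of the proof, implied constants do not depend on $T$.

For large $T$, let $b_{u,j}$ be a block that goes from $u$ to $C_j$ by a shortest path and then follows $C_j$. Its count vector is $(T/\ell_j)1_{C_j}+O(1)$. We show that a small change in the probabilities $\lambda_j$ balances these blocks exactly.

Regard $\xi^p$ as a linear map from $\mathbb R^{\mathcal E}$ into the $d$-dimensional space $W=\{y:y_s=0\text{ for all }s\}$. The cycles span the space of circulations, which has dimension $d+1$. On that space $\xi^p$ vanishes only on multiples of $v$, because $p$ is irreducible. So the vectors $\xi^p(1_{C_j})$ span $W$.

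Consider the matrix with columns $(1,\xi^p(1_{C_j})/\ell_j)$. It sends $\lambda$ to $(1,0)$, and it therefore maps onto $\mathbb R\times W$. The matrix with columns $(1,\xi^p(z(b_{u,j}))/T)$ differs from it by $O(1/T)$. For large $T$, it thus sends some positive vector $\lambda(u)=\lambda+O(1/T)$ to $(1,0)$.

The kernel that selects $b_{u,j}$ with probability $\lambda_j(u)$ is then $p$-balanced. For any stationary distribution, $f=Tv+O(1)$ and
$$\frac VT=\sum_j\frac1{\ell_j}\Big(\sum_{e\in C_j}\frac{\omega_j}{v_e}-\sum_{s\in C_j}\frac{\omega_j}{v_s}\Big)+O(1/T).$$
Apply Theorem 1(b), let $T\to\infty$, and then let $\epsilon\to0$. For $x\in C_j$, the ratio $\omega_j/v_x$ tends to $1$ if $x$ is new in $C_j$ and to $0$ otherwise. The sum therefore tends to $\kappa$. $\square$

## IV. Piecewise constant compression: Markov models

In the Markov model of order $k$ over $\{0,\dots,q-1\}$, $q\ge2$, the states are the words of length $k$. The edges are the words of length $k+1$, each leading from its first $k$ symbols to its last $k$. Thus $d=(q-1)q^k$.

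**Theorem 3.** *For all $T\ge1$ and all integers $1\le r<k$,*
$$(1-kq^{-r})\Big\lceil\frac{T-2r}{k+r+1}\Big\rceil\le\frac{c_T^-}d\le\frac{c_T^+}d\le(1+kq^{-r})\Big\lceil\frac T{k-r}\Big\rceil.$$
*The upper bound is achieved by the estimator of Theorem 1(a).*

Taking $r=\lceil2\log_qk\rceil$ gives the staircase.

**Corollary 2.** *Let $k\to\infty$. If $T/k$ tends to a positive non-integer $\alpha$, then $c_T^\pm/d\to\lceil\alpha\rceil$. If $T/k\to\infty$, then $c_T^\pm/d\sim T/k$.*

The lower bound is the harder part. To fit $\lceil T/k\rceil$ uses of a typical edge into one block, the first use must come almost at once. Most of the edge must then have been written in the previous block, where the compressor can see it. We therefore make the repetitions so rare that Lemma 2 can restore balance. Copies of the edge are separated by runs of zeros, as in prefix-synchronized codes [10], so that the return trips are mostly confined to a small part of the graph.

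*Proof of Theorem 3:* At most $q^g$ states lie on cycles of length $g$. Hence at most $q^{k-r}$ states have $g_s<k-r$, and for them $\tau_s\le T\le k\lceil T/(k-r)\rceil$. All other states have $\tau_s\le\lceil T/(k-r)\rceil$. Theorem 1(a) gives the upper bound.

For the lower bound, let $J=\lceil(T-2r)/(k+r+1)\rceil$. Since $c_T^-\ge d$, we may assume $J\ge2$. Then
$$T\ge(J-1)(k+r+1)+2r+1\ge k+3r+2.\tag{7}$$

Call a word *marked* if it contains $0^r$, and let its *weight* be its number of nonzero symbols. An edge is *nonzero* if its last symbol is nonzero. A *target* is an unmarked nonzero edge, or equivalently a nonzero edge with an unmarked tail. At most $kq^{k-r}$ states are marked, so there are at least $(1-kq^{-r})d$ targets.

We attach two objects to each unmarked state $s$. Its *launch state* $u(s)$ is $0^r$ followed by the $k-r$ symbols of $s$ that begin at its first nonzero symbol. Next, write $s=y0^l$, where $y$ ends in a nonzero symbol and $l<r$. The *parent* of $s$ is the nonzero edge $0^{l+1}y$, which has the same weight as $s$. We use two elementary facts.

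**(A)** Every visit to $s$ occurs $l+1$ steps after an edge ending in $y$. The parent is the unique such edge of least weight. If the parent is a target, so are all the others.

**(B)** If a word of length at most $k+1$ is written immediately after $0^r$, each nonzero edge traversed is either marked or is a prefix of that word padded on the left with zeros.

We construct a table $p$ and a $p$-balanced kernel $K$ by induction. Call an edge *active* if its probability under $p$ is positive; by balance, $K$ uses only active edges. Initially all edges except the targets will be active. The targets are then activated one at a time, in order of nondecreasing weight.

Throughout, the all-zero block will have positive probability from every state. The stationary distribution is therefore unique, and is continuous in $K$. Fix $\gamma\in(0,1)$. With expectations taken in stationarity, we maintain two claims:

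1. Every unmarked state $s$ with an active parent has $f_s>0$ and
$$\sigma(s):=\frac{\mathbb E[z_s;\ \text{the block starts at }u(s)]}{f_s}>1-\gamma.$$
2. Every active target $e$ has $f_e>0$ and $\mathbb E(\xi_e^p)^2/f_e>J(1-\gamma)$.

*Base case.* Give each marked nonzero edge a small probability $\epsilon$, give the targets probability zero, and put the remaining mass on the zero edges. For $u\ne0^k$, let $K_u=P^p_u$.

From $0^k$, write zeros before step $t_0=T-k+r+1$. At step $t_0$, write each nonzero symbol with probability $\lambda$. If a nonzero symbol is written, continue according to $p$; otherwise fill the block with zeros. This law is balanced when
$$\lambda=\epsilon\big(T-(q-1)\lambda(T-t_0)\big),$$
which has a solution $\lambda\sim\epsilon T$.

Let $s$ be an unmarked state of weight $a$ with a marked parent. The parent must begin with $0^r$, so writing $s$ from $0^k$ uses no target. With probability of order $\epsilon^a$, a block starts at $0^k$ and the word $s$ is written with its first nonzero symbol at step $t_0$. The next block then starts at $u(s)$ and visits $s$.

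Any other visit to $s$ in a given block requires at least $a+1$ nonzero symbols in that block and the two preceding ones. Indeed, with only $a$ of them, the first lies in a block starting at $0^k$, and so occurs at step $t_0$. Each nonzero symbol has conditional probability $O(\epsilon)$, so these other visits contribute $O(\epsilon^{a+1})$. Hence $\sigma(s)=1-O(\epsilon)$. Fix $\epsilon$ small enough for Claim 1 to hold. Claim 2 is vacuous.

*Induction step.* Let $e$ be the next target and $s=s(e)$. The parent of $s$ is lighter than $e$, hence active, so Claim 1 applies to $s$. Form $p'$ by moving mass $\delta$ from the zero edge of $s$ to $e$. All estimates below are for $\delta\to0$, with the earlier choices fixed.

We first check that, for every $u$, the law $P_u^p$ visits with positive probability each state $s'$ that is either $s$ or the tail of an active nonzero edge. Write $0^rs'$, which takes $k+r<T$ steps. If $s'$ is unmarked, (B) shows that any target used is lighter than $e$, hence active. If $s'=y0^ry'$ is marked, then $|y|,|y'|\le k-r$, and every nonzero edge used is marked.

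Let $w$ be the word $e$ without its leading zeros, so that $k+2-r\le|w|\le k+1$. Put $u^*=u(s)=0^rw_1\cdots w_{k-r}$. For $u\ne u^*$, let $b_u$ be the block from $u$ that writes $0^rw0\cdots0$. Define the block $b_{u^*}$ by the concatenation
$$u^*b_{u^*}=(0^rw)^J0\cdots0.$$
By (7), each of these blocks ends with at least $r$ zeros. By (B), it uses only active edges and $e$. Also by (B), $z_e(b_{u^*})=J$ and $z_e(b_u)=1$ for $u\neq u^*$.

Let $Q_u$ select $b_u$ with probability
$$\lambda_u=\frac{\delta\,\mathbb E_{K_u}z_s}{z_e(b_u)},$$
and draw from $K_u$ otherwise. Consider its imbalance $D=\mathbb E_{Q_u}\xi^{p'}$, and let $\mu=\mathbb E_{P_u^{p'}}z$. There are three cases.

- On the edge $e$, we have $D_e=\delta(\mathbb E_{K_u}z_s-\mathbb E_{Q_u}z_s)=O(\delta^2)$, while $\mu_e$ has order $\delta$.
- On edges that remain inactive, and at states whose only active edge under $p'$ is the zero edge, $D$ vanishes.
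- On all remaining edges, $D=O(\delta)$, while $\mu$ is bounded away from zero by the preceding check.

Lemma 2 therefore applies with $\eta=O(\delta)$, and gives a $p'$-balanced kernel $K'=K+O(\delta)$. Under $K'_u$, the block $b_u$ has probability $\lambda_u+O(\delta^2)$. All other blocks containing $e$ have total probability $O(\delta^2)$, since $h=O(\delta)$ and $P_u^{p'}$ uses $e$ with probability $O(\delta)$.

By continuity, the earlier instances of both claims persist for small $\delta$. Denoting the new stationary expectations by $\mathbb E'$, we also have, for each $u$,
$$\mathbb E'[z_e;\ \text{start at }u]=\delta\,\mathbb E[z_s;\ \text{start at }u]+o(\delta).\tag{8}$$
Thus $f'_e=\delta f_s+o(\delta)$. The block $b_{u^*}$ has stationary probability $\delta\sigma(s)f_s/J+o(\delta)$, and on it $\xi_e^{p'}=J-O(\delta)$. Hence
$$\frac{\mathbb E'(\xi_e^{p'})^2}{f_e'}\ge J\sigma(s)-o(1),$$
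which proves Claim 2 for $e$.

It remains to prove Claim 1 for an unmarked state $s'=y0^l$ whose parent is $e$. By (A), all other edges ending in $y$ are heavier targets, and are still inactive. So every visit to $s'$ occurs $l+1\le r$ steps after a traversal of $e$. Conversely, each traversal of $e$ in a block $b_u$ is followed by at least $r$ zeros, and hence by a visit to $s'$ within that block. Therefore
$$\mathbb E'[z_{s'};\ \text{start at }u]=\mathbb E'[z_e;\ \text{start at }u]+O(\delta^2).$$
Since $u(s')=u^*$, equation (8) gives $f'_{s'}>0$ and $\sigma(s')\to\sigma(s)>1-\gamma$. Fixing a sufficiently small $\delta$ completes the step.

Once all targets are active, the table is positive. By Claim 2 and (1),
$$V\ge J(1-\gamma)(1-kq^{-r})\,d.$$
Apply Theorem 1(b) and let $\gamma\to0$. $\square$
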